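# Minimax rates for robust location estimation from discretely sampled heavy-tailed curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust location estimators for $n$ curves, each sampled at $m$ random points, are known to converge as fast as estimators of the mean, provided that the robust location curve has $r$ derivatives. The mean inherits this smoothness from the trajectories, but the median does not. We determine the minimax rate when the trajectories have $r$ derivatives whose norms have $p>0$ finite moments. For every convex loss with bounded score, and with arbitrary dependence within subjects, it is
$$n^{-1}+(nm)^{-2s/(2s+1)},\qquad s=\min\{r,\ rp,\ p+1\}.$$
One estimator attains this rate for all $r$ and $p$, without logarithmic loss. Heavy tails can therefore harm the median more than the mean: under finite variance, $s$ never exceeds three. We then show that with independent light-tailed errors the rate of the mean is restored whenever $p>1$ and $m>r/p$. Thus, even in sparse designs, the number of measurements per curve changes the minimax exponent.

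## 1 Introduction

Functional data usually come as a few noisy values of each curve, and the first task is to estimate their centre. For the mean this problem is well understood (Yao et al., 2005; Li and Hsing, 2010). Cai and Yuan (2011) considered trajectories with $\mathbb E\|X^{(r)}\|_2^2$ bounded. They showed that, under independent random designs, the minimax squared $\mathcal L^2$ error is of order
$$n^{-1}+(nm)^{-2r/(2r+1)}.\tag{1}$$

Early robust alternatives mostly required complete trajectories (Gervini, 2008; Sinova et al., 2018). Kalogridis and Van Aelst (2020) removed this restriction and proved that M-type smoothing splines, including quantile and Huber splines, attain (1). Shao and Yao (2023) obtained corresponding results for local linear estimators, and Kalogridis, Nagy and Cavazzutti (2026) treated multidimensional domains. These results suggest that robustness costs nothing in the rate.

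The two theories rest on different hypotheses, however. Cai and Yuan assume that the trajectories are smooth. The robust theory assumes smoothness of the target, or of the population criterion that defines it. Since robust location is not linear in the trajectories, the second hypothesis does not follow from the first. This leaves open whether (1) can be attained for smooth but heavy-tailed curves, which are a main reason for using robust methods.

We make three contributions. First, we find the minimax rate under assumptions on the trajectories, for all $r\ge2$, $p>0$, $n$ and $m$. Its exponent is that of (1) if and only if $p\ge r-1$. Second, we show that under independent light-tailed errors the condition $p>1$ suffices, once each curve has more than $r/p$ measurements. The estimator uses some measurements of a curve to decide how much to smooth another. Third, we attain the first rate without knowing $r$ or $p$.

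Outside functional data analysis, the closest work concerns conditional distributions. Schmidt-Hieber and Zamolodtchikov (2024) and Tang and Yang (2025) obtain minimax rates under smoothness of the conditional law, and Kim (2026) uses smoothness of paths to forecast marginal laws. We borrow several devices: a separate covariate resolution for each response scale (Tang and Yang, 2025), level-dependent thresholds (Delyon and Juditsky, 1996), inversion by rearrangement (Dette and Volgushev, 2008; Chernozhukov et al., 2010), and telescoping sums with inverse probability weights (Rhee and Glynn, 2015).

## 2 The family of multiscale M-type estimators

We observe $(T_{ij},Y_{ij})$ for $j=1,\dots,m$ and $i=1,\dots,n$, and write $N=nm$. The leading example is
$$Y_{ij}=X_i(T_{ij})+\zeta_{ij},\tag{2}$$
with identically distributed errors that are independent of the curves and the design. A measurement at time $t$ then has the law of $Z(t)=X_1(t)+\zeta_{11}$, and $Z$ is as smooth as $X_1$. The same applies to non-additive errors $Y_{ij}=X_i(T_{ij},\zeta_{ij})$, with $Z(t)=X_1(t,\zeta_{11})$. We therefore state our assumptions in terms of $Z$.

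Let $\rho$ be a convex loss with bounded right derivative $\psi$, where $\psi(-\infty)<0<\psi(\infty)$. After rescaling $\rho$,
$$\psi(x)=\Pr(U\le x)-1+\tau$$
for some random variable $U$ and $\tau\in(0,1)$. Quantiles correspond to $U=0$, and Huber's loss to a centred uniform $U$ with $\tau=1/2$. As in Kalogridis and Van Aelst (2020), the location $\mu(t)$ is the zero of
$$y\mapsto\Psi(t,y)=\mathbb E\,\psi(Z(t)-y).$$

**Example 1 (Straight lines).** Let $\mu:\mathbb R\to[-1,1]$ be any function with Lipschitz constant $1/2$. Put $X(t)=\mu(\xi)+W(t-\xi)$, where $\xi$ is uniform on $[-2,3]$ and $W$ is an independent fair sign. Then $X(t)>\mu(t)$ exactly when $W(t-\xi)>0$, so $\mu$ is the median curve. For $t\in[0,1]$, the density of $X(t)-\mu(t)$ is at most $2/5$, and it is at least $2/15$ on $[-1,1]$. Thus infinitely smooth trajectories can have a median that is only Lipschitz.

We therefore do not smooth $\mu$. We split the score into scales and smooth each scale separately. Let $\Lambda$ be infinitely differentiable and nondecreasing, with $\Lambda=0$ on $(-\infty,-1]$ and $\Lambda=1$ on $[1,\infty)$. Set
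$$\chi_0=\Lambda-1+\tau,\qquad \chi_k(x)=\Lambda(2^kx)-\Lambda(2^{k-1}x)\quad(k\ge1),\qquad \psi_k(x)=\mathbb E\chi_k(x-U).$$
Let $\Pi_\ell(t,t')$ be the kernel of the orthogonal projection onto functions that are polynomials of degree at most $d$ on each dyadic cell of length $2^{-\ell}$. Define
$$\widehat\Psi_{\ell k}(t,y)=\frac1N\sum_{i,j}\Pi_\ell(t,T_{ij})\,\psi_k(Y_{ij}-y).$$

The estimator depends on integers $d\ge2$ and $K\ge0$, with $4^K\le n$. Put $L=\lfloor\log_2N\rfloor$, $\eta=1/(16d^5)$ and
$$\ell_k=L-2K+\lceil(1-\eta)k\rceil,\qquad \sigma_{\ell k}^2=2^{\ell-k}/N,\qquad \lambda_{\ell k}=\sigma_{\ell k}2^{(\ell-\ell_k)/10}.$$
With $\operatorname{soft}(x,\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+$, let
$$\widehat\Psi=\sum_{k=0}^K\Big\{\widehat\Psi_{\ell_kk}+\sum_{\ell=\ell_k+1}^{L-k}\operatorname{soft}\big(\widehat\Psi_{\ell k}-\widehat\Psi_{\ell-1,k},\lambda_{\ell k}\big)\Big\}.$$
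Given a bound $M\ge1$ on $|\mu|$, the estimator $\widehat\mu_{K,d}$ is
$$\widehat\mu(t)=-M+\int_{-M}^M\mathcal I\{\widehat\Psi(t,y)>0\}\,dy.\tag{3}$$

## 3 Asymptotic properties

### 3.1 General errors

Let $r\ge2$ be an integer and $p>0$. For $z$ in the Sobolev space $\mathcal W^{r,2}([0,1])$, write $S(z)=\|z'\|_2+\|z^{(r)}\|_2$. Let $\mathcal P=\mathcal P(r,p,M)$ be the class of models satisfying the following conditions.

- **(A1)** The subjects are independent, and the $T_{ij}$ are independent and uniform on $[0,1]$. Given $T_{i1},\dots,T_{im}$, the law of $Y_{ij}$ is that of $Z(t)$ at $t=T_{ij}$.
- **(A2)** $Z$ has paths in $\mathcal W^{r,2}([0,1])$ and $\mathbb E\,S(Z)^p\le M$.
- **(A3)** Each $\Psi(t,\cdot)$ is $M$-Lipschitz, vanishes at some $\mu(t)\in[-M,M]$, and satisfies $|\Psi(t,\mu(t)+u)|\ge\min(|u|,1)/M$.

Condition (A1) leaves the dependence within a subject unrestricted. Condition (A2) requires no moments of $Z(0)$, and hence none of the errors in (2). Condition (A3) is a uniform analogue of (B4)–(B5) of Kalogridis and Van Aelst (2020). For quantiles it holds if the marginal densities are uniformly bounded, and bounded away from zero near $\mu(t)$. For Huber's loss the Lipschitz property is automatic. Example 1, observed without error, belongs to $\mathcal P(r,p,8)$ for all $r$ and $p$.

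Throughout,
$$s=\min\{r,rp,p+1\},\qquad R_{n,m}(x)=n^{-1}+(nm)^{-2x/(2x+1)}.$$
Constants $c,C>0$ do not depend on $n$, $m$ or the member of the class, unless indicated.

**Theorem 1.** *Fix $d\ge\max(r,1/p)$, and let $K$ be the largest integer with $4^{-K}\ge\max\{n^{-1},N^{-2s/(2s+1)}\}$. Then*
$$\sup_{\mathcal P}\mathbb E\|\widehat\mu_{K,d}-\mu\|_2^2\le CR_{n,m}(s).$$

Let $\mathcal G\subset\mathcal P$ consist of the models (2) with independent and identically distributed curves and independent standard Gaussian errors.

**Theorem 2.** *Suppose $M$ exceeds a constant depending on $\rho$, $r$ and $p$.*

*(a) For all $n$ and $m$, $\ \inf_{\widetilde\mu}\sup_{\mathcal P}\mathbb E\|\widetilde\mu-\mu\|_2^2\ge cR_{n,m}(s)$.*

*(b) Over $\mathcal G$, the minimax risk is at least $cR_{n,m}(r)$. It is also at least $c_mn^{-2rp/(2rp+1)}$, where $c_m>0$ depends on $m$. For $m=1$ it is at least $cR_{n,1}(s)$.*

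The minimax rate over $\mathcal P$ is therefore $R_{n,m}(s)$. It has three regimes, each with its own least favourable curves at frequency $D$.

| Moments | $s$ | Least favourable curves |
|---|---|---|
| $p\ge r-1$ | $r$ | all curves oscillate with amplitude $D^{-r}$ |
| $1/(r-1)\le p\le r-1$ | $p+1$ | a fraction $D^{-p}$ are lines with slope of order $D$ |
| $p\le 1/(r-1)$ | $rp$ | a fraction $D^{-rp}$ oscillate with amplitude one |

The middle regime has no counterpart for the mean. Steep lines contribute a line to the mean, whereas a bounded score turns each of them into a sharp step.

**Corollary 1.** *For $p=2$, $r\ge3$ and large $M$, the minimax rate over $\mathcal P$ is $n^{-1}+(nm)^{-6/7}$. It is parametric if and only if $m\gtrsim n^{1/6}$.*

For $m=1$, the lower bound $n^{-6/7}$ holds already for random lines with finite-variance coefficients and Gaussian errors. The mean of such curves can be estimated at rate $n^{-1}$.

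### 3.2 Independent errors

For $m\ge2$, the models that give the exponent $p+1$ in Theorem 2(a) have non-additive errors. In the additive model, nearby measurements can reveal that a curve is steep. We use this under the following condition.

- **(A4)** Model (2) holds with independent and identically distributed curves. The errors are mutually independent and have a fixed law with all moments finite. Either $\psi$ has bounded derivatives of all orders, or the errors have a smooth density all of whose derivatives are integrable.

**Theorem 3.** *Let $p>1$, $0<s_1\le r$ and $m>s_1/p$. There is an estimator such that, uniformly under (A1)–(A4),*
$$\mathbb E\|\widehat\mu-\mu\|_2^2\le CR_{n,m}(s_1).$$

**Corollary 2.** *For large $M$, the minimax rate over $\mathcal G$ is (1) if $p>1$ and $m>r/p$. For $m=1$ it is (1) if and only if $p\ge r-1$. For $p<1$ it is slower than (1) for every fixed $m$.*

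For example, let $p=2$ and $r=5$. The optimal rate for the median is $n^{-6/7}$ with one measurement per curve, and $n^{-10/11}$ with three. For the mean it is $n^{-10/11}$ in both cases.

We now define the estimator of Theorem 3. Let $m_0=\lfloor s_1/p\rfloor+1\le\min(m,r)$. Fix $\beta\in(1/p,1)$, a small $\varepsilon>0$, a large $A$ and a degree $d\ge r/\varepsilon$. Put
$$h=2^{-J}\asymp N^{-1/(2s_1+1)},\qquad \omega=h^{1-2\varepsilon},\qquad H_\ell=h^{-\varepsilon}2^{\beta(\ell-J)}.$$
For given $t$, define windows $B_k=t\pm[(2k-2)\omega,(2k-1)\omega]$ for $2\le k\le m_0$, using the plus sign if $t\le1/2$ and the minus sign otherwise. Let $\Theta$ be smooth, with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$.

For a block $(T_k,Y_k)_{k\le m_0}$ of measurements of one curve, set $\Theta_{\ell k}=\Theta((Y_k-Y_1)/(A^kH_\ell))$ and
$$\Omega_\ell=\sum_{k=2}^{m_0}\omega^{1-k}\,\mathcal I\{T_2\in B_2,\dots,T_k\in B_k\}\,(1-\Theta_{\ell k})\prod_{i=2}^{k-1}\Theta_{\ell i},$$
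$$W(t,y)=\psi(Y_1-y)\Big\{\Pi_J(t,T_1)+\sum_{\ell>J}(\Pi_\ell-\Pi_{\ell-1})(t,T_1)\,\Omega_\ell\Big\}.\tag{4}$$
Thus a curve contributes at a fine resolution only if its measurements show a large increment.

Divide each subject's data into $\lfloor m/m_0\rfloor$ blocks, and form three groups of $\lfloor n/3\rfloor$ subjects. Average (4) within each group, let $\widehat\Psi$ be the median of the three averages, and apply (3).

## 4 Computation and tuning parameter selection

The estimator of Section 2 requires only local averages, thresholding and a one-dimensional integral. Its parameters can be chosen by a penalized hold-out rule (cf. Massart, 2007).

Compute $\widehat\mu_{K,d}$ from the first $n_1=\lfloor n/2\rfloor$ subjects, for all $K\ge0$ with $4^K\le n_1$ and all $2\le d\le n$. Let $\widehat\mu^*$ be the candidate that minimizes
$$\frac1{(n-n_1)m}\sum_{i>n_1}\sum_{j=1}^m\rho\big(Y_{ij}-\widehat\mu_{K,d}(T_{ij})\big)+d\,4^{-K}.$$

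**Theorem 4.** *The estimator $\widehat\mu^*$ does not depend on $r$ or $p$. For all $r\ge2$, $p>0$ and $n\ge2$,*
$$\sup_{\mathcal P(r,p,M)}\mathbb E\|\widehat\mu^*-\mu\|_2^2\le CR_{n,m}(s).$$

## 5 Concluding remarks

A bounded score removes the need for moments of the measurements. It does not remove the need for moments of the derivatives of the curves, and Theorems 1 and 2 quantify this exactly. These results do not contradict those of Kalogridis and Van Aelst (2020), whose hypotheses are different: they assume that $\mu$ is smooth, but allow unbounded scores and error laws that vary irregularly in time.

The description of $\mathcal G$ is not complete. When $p<r-1$ and $m\ge2$, our bounds need not match if $m\le r/p$ or $p\le1$, and we do not claim that the threshold $r/p$ is sharp. We have not treated common designs, optimized constants or studied finite-sample performance.

## 6 Appendix: Proofs of the theoretical results

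We write $|E|$ for the Lebesgue measure of a set $E$. The kernel $\Pi_\ell(t,t')$ is bounded by $C2^\ell$ and vanishes unless $t$ and $t'$ share a cell. Hence, on each cell, $|g-\Pi_\ell g|$ is at most $C$ times the uniform distance from $g$ to the polynomials of degree at most $d$.

**Lemma 1.** *Under (A3), any estimator of the form (3) satisfies*
$$\mathbb E|\widehat\mu(t)-\mu(t)|^2\le4\int_{-2M}^{2M}|u|\Pr\Big\{|\widehat\Psi-\Psi|(t,\mu(t)+u)\ge\frac{|u|}{2M^2}\Big\}du.$$

*Proof.* Let $E$ be the set of $u\in[-2M,2M]$ for which the event occurs. If $|y|\le M$ and $\mathcal I\{\widehat\Psi(t,y)>0\}\ne\mathcal I\{y<\mu(t)\}$, then $y-\mu(t)\in E$ by (A3). Therefore $|\widehat\mu(t)-\mu(t)|^2\le|E|^2\le4\int_E|u|\,du$. ∎

**Lemma 2.** *Let $I$ be an interval of length $h\le a\le1$, and let $|G^{(i)}|\le Ca^{-i}$ for $0\le i\le d+1$. For $z\in\mathcal W^{r,2}$, put $V_I=\max_{1\le j<r}\sup_I|z^{(j)}|^{1/j}$. The uniform distance on $I$ from $G\circ z$ to the polynomials of degree at most $d$ is at most*
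$$C\min\Big\{1,\ a^{-1}h^{r-1}\int_I|z^{(r)}|\Big\}+C\min\{1,(hV_I/a)^{d+1}\}.$$

*Proof.* Let $P$ be the Taylor polynomial of $z$ of degree $r-1$ at an endpoint of $I$. The first term bounds $|G\circ z-G\circ P|$. If $hV_I>a$, there is nothing more to prove. Otherwise $|P^{(j)}|\le rV_I^j$ on $I$ for all $j\ge1$. The chain rule gives $|(G\circ P)^{(d+1)}|\le C(V_I/a)^{d+1}$, and Taylor's theorem completes the proof. ∎

The next lemma limits the time that a rapidly varying path can spend near a Hölder curve. It combines the partition argument of Birman and Solomyak (1967) with van der Corput's sublevel estimate. Below, $S$ denotes $1+S(z)$ times a constant large enough that $S\ge1$, $S\ge\|z^{(r)}\|_1$ and $S\ge\|z^{(j)}\|_\infty$ for $1\le j<r$.

**Lemma 3.** *Let $|\gamma|\le C$ and $|\gamma(t)-\gamma(t')|\le C|t-t'|^\alpha$. Let $1\le j<r$, $v\ge1$ and $0<x\le C$. The set*
$$E_j(v,x)=\{t:\ |z^{(j)}(t)|\ge v^j,\ |z(t)-\gamma(t)|\le x\}$$
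*is empty if $S<v^j$. Otherwise it is covered by at most $C(S/v^j)^{1/(r-j)}$ intervals of length at most $C(x+v^{-\alpha})^{1/j}/v$.*

*Proof.* Suppose $S\ge v^j$, and put $Q=\lceil(4S/v^j)^{1/(r-j)}\rceil$. Divide $[0,1]$ into at most $2Q$ intervals, each of length at most $1/Q$ and with $\int|z^{(r)}|\le S/Q$. On each of them, $z^{(j)}$ is within $SQ^{j-r}\le v^j/4$ of a polynomial $P$ of degree less than $r-j$. The set $\{|P|\ge3v^j/4\}$ has boundedly many components. Hence $\{|z^{(j)}|\ge v^j\}$ is covered by $CQ$ intervals on which $|z^{(j)}|\ge v^j/2$.

On such an interval, $z$ takes each value at most $j$ times, by Rolle's theorem. A set $\{|z-y|\le x'\}$ therefore has at most $2j+1$ components there. A $j$th difference across a component of length $w$ gives $(w/j)^jv^j/2\le2^jx'$, so $w\le C(x')^{1/j}/v$.

Apply this first with $y=0$ and $x'=x+\|\gamma\|_\infty$. This covers $E_j(v,x)$ by $CQ$ intervals of length at most $C/v$, on each of which $\gamma$ oscillates by at most $Cv^{-\alpha}$. Apply it again on each of these, with $y$ a value of $\gamma$ there and $x'=x+Cv^{-\alpha}$. ∎

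Take $U$ independent of $Z$, and put
$$\widetilde Z=Z-U,\qquad \Psi_k(t,y)=\mathbb E\chi_k(\widetilde Z(t)-y),\qquad \Psi_{\ell k}(\cdot,y)=\Pi_\ell\Psi_k(\cdot,y).$$
By (A1), $\mathbb E\widehat\Psi_{\ell k}=\Psi_{\ell k}$. By (A3), $\widetilde Z(t)$ has a density bounded by $M$. Consequently, for $q\ge1$,
$$\mathbb E|\psi_k(Z(t)-y)|^q\le C2^{-k},\qquad \Big|\Psi-\sum_{k\le K}\Psi_k\Big|\le C2^{-K}.\tag{5}$$
Moreover, $|\Psi(t,y)-\Psi(t',y)|\le2Mx+C(|t-t'|/x)^p$ for all $x>0$. Taking $x=|t-t'|^{1/2}$ and using (A3) shows that $\mu$ is uniformly Hölder with exponent $\alpha=\min(p,1)/2$.

The following is the main estimate. It controls the approximation error along the location curve itself, and it decays geometrically in $k$.

**Lemma 4.** *Let $d\ge r$, $\kappa=\max\{1,1/(rp)\}$ and $\epsilon_0=\min(p,1)^2/(8r^2)$. For $\gamma=\mu+u$ with $|u|\le2M$, and all $k,\ell\ge0$,*
$$\Big\{\int_0^1|\Psi_k-\Psi_{\ell k}|^\kappa(t,\gamma(t))\,dt\Big\}^{1/\kappa}\le C2^{-\epsilon_0k}2^{-(\ell-k)s}.$$

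*Proof.* Write $a=2^{-k}$, $h=2^{-\ell}$ and $b=h/a$. Since $|\Psi_k|\le Ca$, we may assume $b\le1$. Put $q=\kappa p$ and $\alpha'=\alpha/(4r^2)$. Checking the cases $rp\ge1$ and $rp<1$ gives
$$\kappa s=\min\{r,rq,q+1\}\ge1,\qquad \kappa\epsilon_0=\alpha'\min(q,1).$$

Fix a path $z$ of $\widetilde Z$. Let $g_t=\chi_k(z(\cdot)-\gamma(t))$ and $\Delta(t)=|g_t(t)-\Pi_\ell g_t(t)|$, which is bounded by $C$. We claim that
$$\int_0^1\Delta\le Cb^{\kappa s}\Big[a^{\kappa\epsilon_0}S^q+a^{-1/4}\big|\{|z-\gamma|\le3a^{1/2}\}\big|\Big].\tag{6}$$
This implies the lemma. Indeed, by Minkowski's inequality the left side in the lemma is at most $C\,\mathbb E(\int\Delta)^{1/\kappa}$. We have $\mathbb ES^{q/\kappa}\le C$, and the second term in the brackets has expectation at most $Ca^{1/4}\le Ca^{\kappa\epsilon_0}$.

To prove (6), let $I$ be the closure of the cell containing $t$. Call $t$ *active* if $|z(t_0)-\gamma(t)|\le2a$ for some $t_0\in I$. If $t$ is not active, then $g_t$ is constant on $I$ and $\Delta(t)=0$. For active $t$ we use Lemma 2. Its first term has integral at most
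$$C\min(1,a^{r-1}b^rS)\le C(ab^rS)^{\min(q,1)}\le Ca^{\kappa\epsilon_0}b^{\kappa s}S^q.$$
It remains to integrate $\min\{1,(bV_I)^{d+1}\}$ over the active $t$.

Set $v_0=a^{-1/(4r)}$ and $v_1=\max(v_0,1/b)$, so that $v_1h\le a^{1/2}$. An active $t$ with $V_I<v_0$ has $|z(t)-\gamma(t)|\le3a^{1/2}$. Its integrand is at most $(bv_0)^{\kappa s}\le b^{\kappa s}a^{-1/4}$. This gives the second term of (6).

Now let $v\in[v_0,v_1]$, and let $t$ be active with $V_I\ge v$. Choose $t_1\in I$ nearest to $t_0$ such that $|z^{(j)}(t_1)|\ge v^j$ for some $1\le j<r$. Between $t_0$ and $t_1$ we have $|z'|\le v$, so
$$|z(t_1)-\gamma(t_1)|\le2a+vh+Ch^\alpha\le Ca^\alpha.$$
Thus $t$ lies within $h\le a^{\alpha'}/v$ of $E_j(v,Ca^\alpha)$. By Lemma 3, this requires $S\ge v^j$, and the set of such $t$ has measure at most
$$C\min\{1,\ a^{\alpha'}v^{-1}(S/v^j)^{1/(r-j)}\}.$$
If $q(r-j)\ge1$, this is at most $Ca^{\alpha'}S^qv^{-1-jq}$. Otherwise, the inequality $\min(1,x)\le x^{q(r-j)}$ bounds it by $Ca^{\alpha'q}S^qv^{-rq}$. Hence
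$$|\{t\text{ active}:V_I\ge v\}|\le Ca^{\kappa\epsilon_0}S^qv^{-\kappa s},\qquad v_0\le v\le v_1.$$

If $V_I\ge v_0$, take the largest $v=2^iv_0\le\min(V_I,v_1)$. The integrand is then at most $\min\{1,(2bv)^{d+1}\}$. Since $0<\kappa s<d+1$,
$$\sum_{v=2^iv_0}\min\{1,(2bv)^{d+1}\}\,v^{-\kappa s}\le Cb^{\kappa s},$$
and (6) follows. ∎

**Proof of Theorem 1.** Let $\delta=2^{-K}$, so that $\delta^2\asymp R_{n,m}(s)$. We first show that, for each fixed $q\ge2$,
$$\mathbb E|\widehat\Psi_{\ell k}-\Psi_{\ell k}|^q(t,y)\le C\sigma_{\ell k}^q,\qquad \ell_k\le\ell\le L-k.\tag{7}$$
Write $\widehat\Psi_{\ell k}(t,y)=n^{-1}\sum_iW_i$, with one term per subject. Let $n_i$ count the design points of subject $i$ in the cell of $t$. It is binomial with mean $m2^{-\ell}$. Conditioning on the design, and using Minkowski's inequality and (5), we get
$$\mathbb E|W_i|^q\le C2^{-k}(2^\ell/m)^q\,\mathbb En_i^q\le C2^{-k}(1+2^\ell/m)^{q-1}.$$
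Put $x=2^\ell/N$. In the stated range, $1/(2n)\le x\le2^{-k}$. Rosenthal's inequality therefore bounds the left side of (7) by
$$C\{(2^{-k}x)^{q/2}+2^{-k}x^{q-1}\}\le C\sigma_{\ell k}^q.$$

Fix $\gamma=\mu+u$ with $|u|\le2M$. In the rest of this proof, functions are evaluated at $(t,\gamma(t))$, and $\|\cdot\|_q$ is the norm with respect to $d\Pr\otimes\,dt$. Put $\nu=\kappa+3/2$ and $\delta_k=\delta2^{-\eta k/2}$, and write $\ell=\ell_k+i$. We have $(N\delta^2)^{-s}\le\delta$ and $\eta(s+1/2)\le\epsilon_0$. Hence the definitions and Lemma 4 give
$$\sigma_{\ell k}\asymp\delta_k2^{i/2},\qquad \lambda_{\ell k}\asymp\delta_k2^{3i/5},\qquad \|\Psi_k-\Psi_{\ell k}\|_\kappa\le C\delta_k2^{-is}.$$

For $i\ge1$, let $D=\Psi_{\ell k}-\Psi_{\ell-1,k}$, and let $D+e$ be its empirical version. Then
$$|\operatorname{soft}(D+e,\lambda)-D|\le\min(|D|,2\lambda)+(|e|-\lambda)_+.$$
Since $\kappa s\ge1$,
$$\|\min(|D|,2\lambda_{\ell k})\|_\nu^\nu\le C\lambda_{\ell k}^{3/2}\|D\|_\kappa^\kappa\le C\delta_k^\nu2^{-i/10}.\tag{8}$$
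By (7),
$$\|(|e|-\lambda_{\ell k})_+\|_\nu\le\lambda_{\ell k}^{-6}\|e\|_{7\nu}^7\le C\delta_k2^{-i/10}.$$
Both norms are summable in $i$.

The unthresholded term satisfies $\|\widehat\Psi_{\ell_kk}-\Psi_{\ell_kk}\|_\nu\le C\delta_k$, again by (7). The remainder $\Psi_k-\Psi_{L-k,k}$ is bounded by $C2^{-k}\le C\lambda_{L-k,k}$, so the calculation (8) applies to it as well. Summing over $k$ and using (5), we obtain $\|\widehat\Psi-\Psi\|_\nu\le C\delta$, uniformly in $u$. As $\nu>2$, Lemma 1 yields
$$\mathbb E\|\widehat\mu_{K,d}-\mu\|_{\mathcal L^2([0,1])}^2\le C\int|u|\min\{1,(\delta/|u|)^\nu\}\,du\le C\delta^2.\qquad∎$$

**Proof of Theorem 2.** We begin with (b). With $\zeta$ standard Gaussian, $g(x)=\mathbb E\psi(x+\zeta)$ is smooth and $0<g'\le1$. We have $\Psi(t,y)=\mathbb Eg(X(t)-y)$.

For the term $n^{-1}$, take constant curves with law $N(0,1)$ or $N(n^{-1/2},1)$. The locations differ by $n^{-1/2}$, while the Kullback–Leibler divergence between the laws of the data is at most $1/2$. Le Cam's two-point bound applies.

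For the other terms, let $D$ be a large integer and $\theta=(\theta_0,\dots,\theta_{D-1})\in\{0,1\}^D$. Let $\varphi\not\equiv0$ be smooth and supported in $(0,1)$, with $0\le\varphi\le1$. Put $b_\theta(t)=\sum_k\theta_k\varphi(Dt-k)$. We use three families, each with an associated scale $\delta$.

- **(I)** $X=D^{-r}b_\theta$. Here $\delta=D^{-r}$.
- **(II)** $X=b_\theta$ with probability $\delta=D^{-rp}$, and $X=0$ otherwise.
- **(III)** With probability $1-D^{-p}$, $X$ is a constant with the Student $t_3$ law. Otherwise $X(t)=W(Dt-k+i)$, where $k$ is uniform on $\{0,\dots,D-1\}$. Given $k$, the index $i\in\{0,1,2,3\}$ has the parity of $\theta_k$ and probabilities $\binom3i/4$. The factor $W\sim N(1,1)$ is independent of both. Here $\delta=D^{-p-1}$.

Each family satisfies (A2) with a constant independent of $D$. As $D\to\infty$, $\Psi_\theta$ converges uniformly to a strictly decreasing function of $y$ with a zero $\mu_0$. Also, $-\partial_y\Psi_\theta$ is at most one, and it is uniformly bounded away from zero on compact sets. Hence (A3) holds for large $D$ and $M$, and $\mu_\theta\to\mu_0$ uniformly.

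Let $\theta$ and $\theta'$ differ only in coordinate $k$. We first show that
$$|\mu_\theta(t)-\mu_{\theta'}(t)|\ge|\Psi_\theta-\Psi_{\theta'}|(t,\mu_\theta(t))\ge c\delta,\qquad t\in I_k,\tag{9}$$
for disjoint intervals $I_k\subset[0,1]$ of length $c/D$ and all but boundedly many $k$. The first inequality is the Lipschitz property. For (I) and (II), the second holds wherever $\varphi(Dt-k)\ge c$.

For (III), let $\Gamma(u,y)=\mathbb Eg(Wu-y)$, and let $\nabla^3$ be the third forward difference in $u$ with unit step. Then
$$(\Psi_\theta-\Psi_{\theta'})(t,y)=\pm\tfrac14\delta\,\nabla^3\Gamma(Dt-k,y).$$
If $\nabla^3\Gamma(\cdot,\mu_0)$ vanished identically, the bounded function $\Gamma(\cdot,\mu_0)$ would be constant on the integers. This is impossible, because its limits $\tau-1+\Pr(\pm W>0)$ at $\pm\infty$ differ. By continuity, $|\nabla^3\Gamma|\ge c$ for $u$ in some interval of length less than one and $y$ near $\mu_0$. This proves (9).

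Next we bound the divergence for one subject. In (I) it is at most $m\delta^2/D$. In (II) the two conditional laws agree unless a design point falls in the $k$th cell, which has probability at most $m/D$. Both conditional densities are at least half the standard Gaussian density on $\mathbb R^m$. The $\chi^2$-divergence is therefore at most $4me^m\delta^2/D$.

In (III) take $m=1$. Let $\phi(u,\cdot)$ be the $N(u,1+u^2)$ density, which is that of $Wu+\zeta$. The two densities of $(T,Y)$ differ by $\pm\frac14\delta\,\nabla^3\phi(Dt-k,y)$. Put $v=(1+u^2)^{1/2}$ and $x=(y-u)/v$, so that $\phi=(2\pi)^{-1/2}v^{-1}e^{-x^2/2}$. Each differentiation in $u$ contributes a factor $v^{-1}$ and a polynomial in $x$ with bounded coefficients. Since $1+|u|+|y|\le Cv(1+|x|)$, it follows that
$$|\nabla^3\phi(u,y)|\le C(1+|u|+|y|)^{-4}.$$
Both densities exceed $c(1+|y|)^{-4}$, because of the $t_3$ component. Hence
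$$\chi^2\le\frac{C\delta^2}{D}\iint(1+|u|+|y|)^{-4}\,du\,dy\le\frac{C\delta^2}{D}.$$

In each family write $\delta=D^{-e}$. Take $D$ to be a large fixed multiple of $\lceil n_*^{1/(2e+1)}\rceil$, where $n_*=N$ in (I) and $n_*=n$ otherwise. Neighbouring laws of the full sample then have bounded Kullback–Leibler divergence, with a bound depending on $m$ in (II). By (9) and the two-point bound, their risks on $I_k$ sum to at least $c\delta^2/D$. Averaging over $\theta$ and summing over $k$, as in Assouad's lemma, gives the lower bound $c\delta^2$. This proves (b).

For (a), take $N$ independent observations from a model in $\mathcal G$ with one measurement per curve, and arrange them in $n$ groups of size $m$. The result belongs to $\mathcal P$, so (b) gives the bound $cN^{-2s/(2s+1)}$. The bound $c/n$ was proved above. ∎

**Proof of Theorem 3.** We may assume that $n$ is large, since any estimator with values in $[-M,M]$ has risk at most $4M^2$. Fix $t$ and $y$. Put
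$$B=[t-2r\omega,t+2r\omega]\cap[0,1],\qquad e_k=\omega^{k-1}\int_B|X^{(k)}|.$$
Let $k\le r$, and let $t_1,\dots,t_k\in B$ be at least $\omega$ apart. Taylor expansion and Lagrange interpolation give, for every constant $x$,
$$\max_{0\le j<k}\omega^j\sup_B|(X-x)^{(j)}|\le C_r\Big\{\max_{i\le k}|X(t_i)-x|+e_k\Big\}.\tag{10}$$
Take $A=4C_r+1$. Only $|T_1-t|\le h\le\omega$ matters in (4), so the points used below are separated as required.

*Variance.* Suppose that the $k$th term of $\Omega_\ell$ is nonzero. Then $|Y_i-Y_1|\le2A^{k-1}H_\ell$ for $i<k$, while $|Y_k-Y_1|>A^kH_\ell$. If $e_{k-1}$ and $|\zeta_1|,\dots,|\zeta_k|$ were all at most $H_\ell$, then (10), applied at $T_1,\dots,T_{k-1}$ with $x=Y_1$, would give
$$|Y_k-Y_1|\le\{C_r(2A^{k-1}+2)+1\}H_\ell\le A^kH_\ell.$$
So one of these quantities exceeds $H_\ell$. Since $k-1<r$, we have $e_{k-1}\le C\omega^{k-1}S$. Using $q$ moments of the errors, with $q\ge p+r/\varepsilon$, we obtain
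$$\mathbb E(\Omega_\ell^2\mid T_1)\le C\sum_{k=2}^{m_0}\omega^{1-k}\big\{(\omega^{k-1}/H_\ell)^p+H_\ell^{-q}\big\}\le CH_\ell^{-p}.$$
As $\beta p>1$, the series (4) converges in mean square and
$$(\mathbb EW^2)^{1/2}\le Ch^{-1/2}+C\sum_{\ell>J}2^{\ell/2}H_\ell^{-p/2}\le Ch^{-1/2}.\tag{11}$$

*Bias.* Condition on $X$. The sum defining $\Omega_\ell$ telescopes in expectation, so that $\mathbb E(\Omega_\ell\mid X,T_1,Y_1)=1-Q_\ell(Y_1)$, where
$$Q_\ell(v)=\prod_{k=2}^{m_0}\mathbb E\Big\{\Theta\Big(\frac{Y_k-v}{A^kH_\ell}\Big)\Bigm|X,\ T_k\in B_k\Big\}.$$
Put $G_\ell(x)=\mathbb E_\zeta\{\psi(x+\zeta-y)Q_\ell(x+\zeta)\}$. By (A4), each derivative of $G_\ell$ is bounded, uniformly in $X$, $t$, $y$ and $\ell$. Since $\Pi_\ell f\to f$ for continuous $f$,
$$\mathbb E(W\mid X)=\mathbb E_\zeta\psi(X(t)+\zeta-y)-\sum_{\ell>J}b_\ell,\qquad b_\ell=(\Pi_\ell-\Pi_{\ell-1})(G_\ell\circ X)(t).$$

Let $I$ be the cell of length $2^{1-\ell}$ containing $t$. Set $e=\omega^{m_0}S$ if $m_0<r$, and $e=e_r$ if $m_0=r$. Suppose $e\le H_\ell$. There are two cases.

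In the first case, for each $t_1\in I$ there is a window $B_k$ throughout which $|X-X(t_1)|>(2A^r+2)H_\ell$. Then, on $I$,
$$|G_\ell\circ X|\le2\Pr(|\zeta|>H_\ell)\le CH_\ell^{-q}.$$

In the second case, there are $t_1\in I$ and $t_k\in B_k$ with $|X(t_k)-X(t_1)|\le CH_\ell$ for all $k$. Then $|X^{(j)}|\le CH_\ell\omega^{-j}$ on $B$ for $1\le j<r$. For $j<m_0$ this follows from (10), and for $j\ge m_0$ from $S\le H_\ell\omega^{-m_0}$. Lemma 2 now applies with $a=1$ and
$$|I|\,V_I\le C2^{-\ell}H_\ell/\omega=Ch^\varepsilon2^{-(1-\beta)(\ell-J)}.$$

Since $d,q\ge r/\varepsilon$, we conclude that, for every path and uniformly in $y$,
$$|b_\ell|\le C\min\Big\{1,\ h^r2^{-c(\ell-J)}+2^{-\ell(r-1)}\int_I|X^{(r)}|+\mathcal I(e>H_\ell)\Big\}.\tag{12}$$

We bound the $\mathcal L^2(dt)$ norm of the expectation of each term. The integral term contributes at most $C2^{-\ell r}\mathbb ES$. If $m_0<r$, the indicator contributes at most $C\omega^{m_0p}H_\ell^{-p}$. If $m_0=r$, then $\|e\|_2\le C\omega^rS$ and $e\le C\omega^{r-1/2}S$. By the inequalities of Minkowski and Chebyshev, the indicator then contributes at most
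$$\mathbb E\,|\{t:e>H_\ell\}|^{1/2}\le C\,\mathbb E\Big[\frac{\omega^rS}{H_\ell}\,\mathcal I(C\omega^{r-1/2}S>H_\ell)\Big]\le C\omega^{r+(r-1/2)(p-1)}H_\ell^{-p}.$$
In both cases the exponent of $\omega$ exceeds $s_1$. Choose $\varepsilon$ so small that this power of $\omega$ is at most $h^{s_1}$. Summing over $\ell$ gives
$$\big\|\sup_y|\mathbb EW-\Psi|\big\|_2\le Ch^{s_1}.$$

*Conclusion.* Inequality (12) also gives $|b_\ell|\le C\min\{1,S2^{-c(\ell-J)}\}$. Hence $\sum_\ell|b_\ell|\le CS^{1/2}$, and $\mathbb E(W\mid X)$ has bounded variance. Blocks are independent given the curve, so by (11) each group average has variance at most $C/n+C/(Nh)$.

Its mean squared error is thus bounded, uniformly in $y$, by a function $\delta(t)^2$ with $\int\delta^2\le CR_{n,m}(s_1)$. The median of three independent averages satisfies $\Pr(|\widehat\Psi-\Psi|\ge x)\le3\delta(t)^4/x^4$. Lemma 1 gives $\mathbb E|\widehat\mu(t)-\mu(t)|^2\le C\delta(t)^2$, and integration over $t$ completes the proof. ∎

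Corollaries 1 and 2 follow by comparing the bounds in Theorems 1–3.

**Proof of Theorem 4.** Condition on the first $n_1$ subjects. For a candidate $f$, let $\pi(f)=d4^{-K}$ be its penalty. Let $\widehat{\mathcal E}(f)$ be the average, over $i>n_1$, of
$$\frac1m\sum_j\big\{\rho(Y_{ij}-f(T_{ij}))-\rho(Y_{ij}-\mu(T_{ij}))\big\}.$$
These variables are independent and bounded by $2M$, and their second moments are at most $\|f-\mu\|_2^2$. By (A3), their mean satisfies
$$\mathcal E(f)=-\int_0^1\int_{\mu(t)}^{f(t)}\Psi(t,y)\,dy\,dt\asymp\|f-\mu\|_2^2.$$
Bernstein's inequality therefore gives $\Pr\{\mathcal E(f)-2\widehat{\mathcal E}(f)>x\}\le e^{-cnx}$ for $x>0$.

Put $\Xi=\max_f\{\mathcal E(f)-2\widehat{\mathcal E}(f)-2\pi(f)\}_+$. The numbers $n4^{-K}$ are at least one and form a geometric sequence, so
$$\mathbb E\,\Xi\le\frac Cn\sum_{K,d}\exp(-cnd4^{-K})\le\frac Cn.$$
By construction, $\mathcal E(\widehat\mu^*)\le2\widehat{\mathcal E}(f)+2\pi(f)+\Xi$ for every candidate $f$. Choose the candidate given by Theorem 1 for $n_1$ subjects, with $d=\lceil\max(r,1/p)\rceil$, and take expectations. This gives the stated bound for $n\ge d$. For smaller $n$ it is trivial. ∎
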